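# Nearly Linear-Time Posterior Sampling for Log-Concave Nested Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling in a hierarchical model with $N$ groups should ideally take time linear in $N$. Existing guarantees of this kind rely on Gaussian likelihoods, good conditioning, or a random model for the data. Samplers for general log-concave posteriors avoid these assumptions but make polynomially many passes over the data. We prove that log-concavity and nesting suffice. For a hierarchy with $D$ levels and at most $d^*$ coordinates on each root-to-leaf path, we sample to total variation error $\epsilon$ in time $N\,(d^*\log(NGR/\epsilon))^{\mathcal O(D)}$, where $G$ is a Lipschitz constant and $R$ is a radius. The algorithm uses only function values and needs no warm start. The proof constructs unbiased estimates of marginal log-likelihood differences whose variance is bounded by the curvature of the marginal itself.

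## 1. Introduction

Hierarchical models have driven the development of Markov chain Monte Carlo for more than thirty years. In a *nested* model, such as students within classes within schools, every group has its own latent variables. The dimension of the posterior therefore grows with the number of groups $N$.

Papaspiliopoulos et al. (2021) call an algorithm with linear cost the "holy grail" of this area. For nested models with Gaussian likelihoods, sparse linear algebra attains it. Beyond the Gaussian case, the theory is partial. Gibbs samplers mix in a dimension-free number of sweeps on certain two-level models with random data (Ascolani & Zanella, 2024; Ascolani, Roberts & Zanella, 2024). Worst-case bounds for smooth, strongly log-concave targets are polynomial in a condition number (Ascolani, Lavenant & Zanella, 2024; Yuan et al., 2026). This number can grow with $N$, and it is infinite for quantile losses and Laplace priors.

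General log-concave samplers depend on conditioning only logarithmically (Lovász & Vempala, 2006; Kook & Vempala, 2025). However, their bounds call for order $N^2$ evaluations of the full density, or $N^3$ evaluations of its factors, even from a warm start. This leaves the question, "Can every log-concave nested model be sampled in nearly linear time?" We answer it affirmatively for any fixed number of levels. To our knowledge, the answer was unknown even for two levels.

1. **Stability of Conditionals:** Theorem 2 shows that, where a marginal log-likelihood is nearly affine, the conditional densities are nearly translates of each other in a weighted $L^2$ sense.
2. **Randomized Message Passing:** Theorems 1 and 3 give a class of estimators, with variance proportional to curvature, that is closed under summation and marginalization.
3. **Scalable Sampling:** Theorem 4 obtains a sampler that, for fixed depth and block sizes, evaluates each factor a polylogarithmic number of times.

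## 2. Preliminaries

**Notation.** Norms are Euclidean and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The letters $c,C$ and the symbols $\lesssim,\mathcal O$ involve absolute constants only. For a convex function $h$ of one variable, $h''$ is a nonnegative measure.

### 2.1 Nested Hierarchical Models

Consider a rooted tree with $N$ nodes and $D$ levels. Node $n$ carries a block $x_n\in\mathbb R^{k_n}$ with $k_n\ge1$. Let $x_{<n}$ collect the blocks of its strict ancestors, and put $x_{\le n}=(x_{<n},x_n)$. The total dimension is $d=\sum_n k_n$, and $d^*=\max_n\dim x_{\le n}\ge D$. The target is

$$\pi(x)\propto\exp\Big(-\sum_{n}\ell_n(x_{\le n})\Big)\quad\text{on}\quad\mathcal X=\{x:\|x_n\|\le R\text{ for all }n\}.$$

**Assumption 1.** Each $\ell_n$ is convex and $G$-Lipschitz on its product of balls, where $G,R\ge2$.

This includes multilevel logistic, probit, Poisson and quantile regression with log-concave priors. Unbounded domains are covered by taking $R$ large. An algorithm may evaluate one $\ell_n$ at a point, perform real arithmetic with elementary functions, and draw uniform random numbers, each at unit cost.

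### 2.2 Scales and Tolerances

Fix $\epsilon\le1/2$. Let $\Gamma=(Nd^*GR/\epsilon)^{C_1}$, with $C_1$ large enough for Lemma 1 below, and let

$$B=\lceil C_0\,d^*\log\Gamma\rceil .$$

The constant $C_0$ is so large that every factor $(\Gamma B)^{\mathcal O(d^*)}$ in the proofs is at most $e^{B/10}$. We write $\mathrm{poly}(B)$ for $B^{\mathcal O(1)}$ and call quantities below $e^{-B/2}$ *negligible*. Functions are queried only on the convex set where each block has norm at most $e^{B/10}$. All segments, including dilated ones, are understood to lie there.

A guarantee holds *at tolerance* $\zeta$ if the output is within total variation $\zeta$ of an ideal random variable satisfying it, with "unbiased" meaning bias at most $\zeta$. Each routine calls its subroutines at tolerance $\zeta'=\zeta(\Gamma B)^{-\mathcal O(1)}$, and we analyze it with their ideal outputs substituted.

Calls nest to depth $\mathcal O(D)$, so all tolerances exceed $e^{-B/10}$ and absorb negligible terms. In particular, when a concentration bound fails with negligible probability, we set the ideal variable equal to its mean on the failure event. All loops are capped, so cost bounds hold on every run.

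### 2.3 Messages

Call a convex $\Psi:\mathbb R^p\times\mathbb R^k\to\mathbb R$ with $p+k\le d^*$ *tame* if it is $\Gamma$-Lipschitz and $\Psi(z,y)\ge\Psi(z,0)+\|y\|-\Gamma$. For factors defined on the whole space, set

$$\Psi_n=\ell_n+\sum_{j\text{ child of }n}\phi_j,\qquad \phi_n(x_{<n})=-\log\int e^{-\Psi_n(x_{<n},y)}\,dy. \tag{1}$$

The *messages* $\phi_n$ are convex by Prékopa's (1973) theorem. Drawing each $x_n$ from the density proportional to $e^{-\Psi_n(x_{<n},\cdot)}$, from the root downward, produces a joint sample.

**Lemma 1.** *At a cost of $\epsilon/2$ in total variation, the factors can be extended convexly to the whole space so that every $\Psi_n$ is tame and its summands are $\Gamma$-Lipschitz. Evaluating an extended factor takes one original evaluation.*

The proof is in Appendix A.2.

## 3. Theoretical Analysis

### 3.1 Limits of Direct Estimation

Suppose the root has $N$ children. Estimating the sum of their messages to constant accuracy by plain Monte Carlo takes order $N$ samples per child. This is the familiar $N^2$ cost of pseudo-marginal methods (Andrieu & Roberts, 2009; Deligiannidis et al., 2018).

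A sampler, however, needs only *increments* $\Psi(w')-\Psi(w)$. Define the *gap*

$$\Delta=\Psi(w)+\Psi(w')-2\Psi\big(\tfrac{w+w'}2\big)=\int_0^1\min(s,1-s)\,h''(ds), \tag{2}$$

where $h(s)=\Psi(w+s(w'-w))$. Gaps are nonnegative and add over summands. Between typical posterior points, the total gap is only $\mathcal O(B)$. If every child's increment can be estimated with variance proportional to *its own gap*, the total variance stays small however many children there are.

**Remark 1 (Is non-centering enough?).** A standard remedy moves the local variable with its parent, as $y+bz$ (Papaspiliopoulos et al., 2007; Tan, 2021). Consider $\ell(z,y)=G(|y|-1-z)_+$. Its message is $-\log(2+2z+2/G)$ near zero, with curvature at most $1$ at $z=0$. Yet for every $b$, the derivative $\partial_z\ell+b\,\partial_y\ell$ has conditional variance at least $G^3/(G+1)^2\ge G/4$ there. The variance comes from a thin layer near the edge of the conditional distribution. We will combine a shift with oversampling of this layer.

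### 3.2 Sums of Messages

Write $\mathsf e$ for the error of an increment estimate.

**Definition 1 ($P$-Oracle).** Let $P\ge3$. Let $\Delta^+$ be the gap of the query segment after dilation by $P$ about its midpoint. A $P$-oracle for a convex function provides two estimates.

- The *coarse* estimate satisfies $|\mathsf e|\le P(1+\Delta)$.
- The *fine* estimate, under the promise $\Delta^+\le1/P$, is unbiased and satisfies $|\mathsf e|\le P$ and $\mathbb E\mathsf e^2\le P(\Delta^++\zeta)$.

**Definition 2 (Sharp Estimate).** A sharp estimate with parameters $\eta\le1\le U$ satisfies $|\mathsf e|\le\eta(1+\Delta)$. If $\Delta\le U$, it is also unbiased and satisfies $\mathbb E\mathsf e^2\le\Delta+\zeta$. We always have $U,1/\eta\le\mathrm{poly}(B)$.

**Theorem 1.** *Let $\Psi$ be a sum of at most $N$ convex $\Gamma$-Lipschitz functions, each with a $P$-oracle, where $P\le\mathrm{poly}(B)$. A sharp estimate for $\Psi$ can be computed with $\mathrm{poly}(B)$ oracle calls and operations per summand.*

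The proof is in Appendix A.3.

### 3.3 Marginalization

We next relate the curvature of a marginal to the change in its conditionals. Let $g:\mathbb R\times\mathbb R^k\to\mathbb R$, with $k\le d^*$, be convex and Lipschitz, with Lipschitz constant at most $e^B$ in its second argument. Assume $g(0,0)=0$, and put $f_s=e^{-g(s,\cdot)}$ and $Z_s=\int f_s<\infty$. Let $\pi_s=f_s/Z_s$ have mean $m_s$ and covariance $\Sigma_s$. With $\phi(s)=-\log Z_s$, define the *curvature* $\delta$ and the *misalignment* $\mu$ by

$$\delta=\phi''([0,1]),\qquad \mu^2=\big(\log(Z_1/Z_0)\big)^2+\|m_1-m_0\|^2 .$$

Let $K_s=\{y:g(s,y)\le10B\}$, $\omega_s(y)=\mathrm{dist}(y,K_s^{\,c})$ and $\omega=\max(\omega_0,\omega_1)$. Finally, let $\Delta_y$ be the gap of $g(\cdot,y)$ on $[0,1]$, and set

$$H=\big(\sqrt{f_0}-\sqrt{f_1}\big)^2+(f_0+f_1)\min(1,\Delta_y).$$

**Theorem 2.** *Suppose $I/2\preceq\Sigma_0\preceq2I$ and $\delta\le B^{-3}$. Then*

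*(i) $I/4\preceq\Sigma_s\preceq4I$ for $s\in[0,1]$.*

*If also $\|m_0\|\le1/100$ and $\mu^2\le B^{-3}$, the following hold.*

*(ii) For $s\in[0,1]$, we have $\|m_s\|\le1/40$, $Z_s/Z_0\in[1/2,2]$ and $|\log Z_0|\le B/10$. The function $g(s,\cdot)$ is at least $-B/10$ everywhere and at most $B/10$ on $\{\|y\|\le1/40\}$. Moreover, $K_s\subseteq\{\|y\|\le B^2\}$.*

*(iii)* $\displaystyle\int\omega H\,dy\le\mathrm{poly}(B)\,Z_0\,(\delta+\mu^2+e^{-B}).$

The proof is in Appendix A.4.

**Remark 2 (Why this weight?).** The weight $\omega$ discounts the layer in Remark 1. To compensate, we sample that layer at a rate proportional to $1/\omega$. This costs only a logarithmic factor, because $\int dt/t$ diverges logarithmically.

**Lemma 2.** *For tame $\Psi$ and any $z$, the density proportional to $e^{-\Psi(z,\cdot)}$ can be sampled with $\mathrm{poly}(B)$ sharp estimates and operations.*

**Theorem 3.** *There is a fixed $P=\mathrm{poly}(B)$ such that, for every tame $\Psi$, a $P$-oracle for $\phi(z)=-\log\int e^{-\Psi(z,y)}dy$ can be implemented with $\mathrm{poly}(B)$ sharp estimates for $\Psi$ and $\mathrm{poly}(B)$ operations.*

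The proofs are in Appendices A.5 and A.6.

**Remark 3 (Learning the shift).** To use Theorem 2, we need $\mu^2\lesssim\delta$, and a typical child has $\delta\approx1/N$. Ordinary sample means would again require $N$ samples. Instead, we estimate the misalignment with variance proportional to $\delta+\mu^2$ and correct it repeatedly. The error then falls geometrically to the required level.

### 3.4 Complexity of Posterior Sampling

We can now prove the main result.

**Theorem 4.** *Under Assumption 1, there is an algorithm whose output is within total variation $\epsilon$ of $\pi$. It evaluates each factor at most $B^{\mathcal O(D)}$ times, and its running time is*

$$N\,\big(d^*\log(NGR/\epsilon)\big)^{\mathcal O(D)} .$$

*Proof.* Apply Lemma 1. Exact evaluation gives a $P$-oracle for $\ell_n$. If the messages of the children of $n$ have $P$-oracles, Theorem 1 gives sharp estimates for $\Psi_n$. Theorem 3 then gives a $P$-oracle for $\phi_n$, with the same $P$.

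One call to this oracle makes $\mathrm{poly}(B)$ calls to $\ell_n$ and to each child's oracle. By Lemma 2, so does drawing $x_n$ given $x_{<n}$. Draw all blocks from the root downward at tolerance $\epsilon/(2N)$. A node is involved only in the draws of itself and its ancestors, and each such draw spends $B^{\mathcal O(D)}$ evaluations and operations on it. The total variation errors sum to at most $\epsilon$. ∎

**Corollary 1.** *Let the target be supported on $\mathbb R^d$, with each $\ell_n$ convex and $\kappa$-smooth and $\sum_n\ell_n$ $1$-strongly convex. Suppose the mode and all $\nabla\ell_n(0)$ have norm at most $R_0$, where $\kappa,R_0\ge2$. Then sampling takes time $N(d^*\log(N\kappa R_0/\epsilon))^{\mathcal O(D)}$.*

*Proof.* The mean squared distance to the mode is at most $d$. Hence $R=R_0+\sqrt{2d/\epsilon}$ omits mass at most $\epsilon/2$. Apply Theorem 4 with accuracy $\epsilon/2$ and $G=R_0+\kappa R\sqrt D$. ∎

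**Remark 4 (Optimality).** For fixed $D$ and $d^*$, the dependence on $N$ is optimal up to logarithms. Take independent standard Gaussian leaves, shift one uniformly chosen leaf by $10\sqrt{\log N}$, and let $R=20\sqrt{\log N}$. In a true sample, that leaf is the largest with probability $1-o(1)$. An algorithm making $N/4$ evaluations identifies it with probability at most $1/4+o(1)$.

**Remark 5 (Other factor graphs).** Since $\ell_n$ may depend on all ancestors, Theorem 4 covers every factor graph with convex factors and a given treedepth decomposition of depth $t$. Assign each factor to its deepest variable, so that $D=d^*=t$.

## 4. Discussions

**Conclusions.** Log-concave nested models of fixed depth can be sampled in time nearly linear in the number of groups and polynomial in the block sizes. Accuracy and conditioning enter only through logarithms.

**Related Works.** The closest guarantees are those in Section 1. The random-data results there allow some models that are not log-concave, so ours does not subsume them. For condition number two, OpenAI (2026) obtain $d^{o(1)}$ gradient queries with unrestricted computation between queries. De Sa et al. (2015) prove polynomial mixing for discrete models of bounded hierarchy width. In optimization, nearly linear bounds are known for the running time at small treewidth (Dong et al., 2021) and the query cost of decomposable objectives (Dong et al., 2022). Chen et al. (2026) show that high-accuracy sampling from noisy oracles depends on light-tailed noise, which Definition 1 also requires.

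Several ingredients of the proof are known. Identity (5) is the variational form of Prékopa's theorem (Ball et al., 2003; Cordero-Erausquin & Klartag, 2012). Figalli et al. (2009) combine transport with a trace inequality to prove stability of the Brunn–Minkowski inequality. Ko et al. (2024) bound Monte Carlo noise factor by factor, through the number of coordinates each factor touches, in variational inference. We also use a bridge identity (Bennett, 1976), sequential correction (Halton, 1962), Taylor debiasing (Blanchet et al., 2015) and annealed rounding (Lovász & Vempala, 2006).

**Limitations.** The exponents are large, and we make no claim of practical efficiency. The bound is exponential in the depth, so it does not cover long chains or crossed effects. Log-concavity also excludes the usual priors on unknown variance components. For such models, our result applies to the draw of all effects given the variances.

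## A. Proofs

### A.1 Auxiliary Lemmas

We use the following facts. In (F1) and (F2), $p$ is an isotropic log-concave density on $\mathbb R^k$.

- **(F1)** We have $p\le(Ck)^k$ everywhere, $p\ge e^{-Ck}$ on $\{\|y\|\le1/9\}$, and $\mathbb P(\|y\|>t\sqrt k)\le e^{1-t}$. If $k=1$, then $p\le1$ (Lovász & Vempala, 2007, §5).
- **(F2)** $\mathrm{Var}_p\,h\le Ck\,\mathbb E_p\|\nabla h\|^2$ (Kannan et al., 1995).
- **(F3)** Let a log-concave density have a covariance with condition number $\mathcal O(1)$. From a start with density ratio at most $M$, hit-and-run reaches total variation $\zeta$ in $\mathrm{poly}(k,\log(M/\zeta))$ steps. Each step samples the density restricted to a line (Lovász & Vempala, 2006, Theorem 1.1).
- **(F4)** For a smooth log-concave density $e^{-g}$, the functions $\mathrm{div}\nabla h-\nabla g\cdot\nabla h$ with $h\in C_c^\infty$ are dense in the mean-zero subspace of $L^2(e^{-g})$ (Cordero-Erausquin et al., 2004).
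- **(F5)** If $g$ is convex with minimum $0$ on a convex subset of $\mathbb R^k$, then $\lambda^k\int e^{-\lambda g}$ is nondecreasing in $\lambda$, by rescaling about the minimizer. Hence $\mathbb Ee^{g/2}\le2^k$ under the density proportional to $e^{-g}$.

**Lemma 3 (Debiasing).** *Let $X_0,\dots,X_J$ be i.i.d. with mean $x$, variance $\sigma^2$ and $|X_i-x|\le h/10$. Let $F$ be analytic on the complex disc of radius $h$ about $x$, real on the real line, with $|F-F(x)|\le A$ on the disc. Then*

$$\hat F=\sum_{j=0}^J\frac{F^{(j)}(X_0)}{j!}\prod_{i=1}^j(X_i-X_0)$$

*has bias at most $A2^{-J}$, error at most $A/2$, and mean squared error $\lesssim A^2\sigma^2/h^2$.*

*Proof.* Cauchy's estimate gives $|F^{(j)}(X_0)|/j!\le A(0.9h)^{-j}$ for $j\ge1$. Given $X_0$, the mean of $\hat F$ is the Taylor polynomial at $X_0$ evaluated at $x$, whose remainder is at most $A\sum_{j>J}9^{-j}$. Schwarz's lemma and a geometric sum give

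$$|\hat F-F(x)|\le\tfrac Ah\big(|X_0-x|+\tfrac{10}7|X_1-X_0|\big),$$

which implies the other two claims. ∎

We take $J=2B$. For $F(x)=e^{-x}$ with $h=1/2$, and for $F(x)=1/x$ with $h=x/2$, we may use $A=F(x)$. The estimate then lies in $[F(x)/2,\,3F(x)/2]$.

### A.2 Extension of the Factors (Lemma 1)

Normalize $\ell_n(0)=0$. For an argument $w$ of $\ell_n$, let $t(w)$ be the smallest $t\ge1$ such that every block of $w/t$ has norm at most $R$. The function

$$t\,\ell_n(w/t)+2GR\sqrt D\,(t-1)$$

is jointly convex on $\{t\ge t(w)\}$ and nondecreasing in $t$. Its value at $t(w)$ is therefore a convex extension of $\ell_n$, and it is $5G\sqrt D$-Lipschitz. Add the penalty $M(\|x_n\|-R)_+$.

On a ray $t\bar x$ with $\bar x\in\partial\mathcal X$, the unpenalized total potential $h(t)$ is $A$-Lipschitz with $A=5NGRD$. The total penalty is at least $MR(t-1)_+$. Against the weight $t^{d-1}$, the mass of $t\le1$ is at least $ce^{-h(1)}/(d+A)$. The mass of $t>1$ is at most $e^{-h(1)}/(MR-d-A)$. So $M=C(d+A)/\epsilon$ leaves mass at most $\epsilon/2$ outside $\mathcal X$.

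Integrating out a block does not increase the Lipschitz constant in the other blocks. Apart from its own penalty, $\Psi_n$ is thus $5NG\sqrt D$-Lipschitz, and so is each summand. Since $M\ge5NG\sqrt D+1$, we get $\Psi_n(z,y)-\Psi_n(z,0)\ge\|y\|-MR$. A large $C_1$ completes the proof. ∎

### A.3 Sums (Theorem 1)

**Subdivision.** Identify a segment with $[0,1]$ and let $M\ge P$ be an integer. Cut each interval $[2^{-j-1},2^{-j}]$, $1\le j\le2B$, and its mirror image into $M$ equal pieces. This gives $\mathcal O(MB)$ pieces $I$. The two uncovered ends have negligible increments, which we discard.

Every $P$-dilated piece lies in $[0,1]$. A point $s$ belongs to $\mathcal O(P)$ dilated pieces, each of length $\mathcal O(P\min(s,1-s)/M)$. The gap of an interval $J$ is at most $|J|\,h''(J)$. By (2),

$$\sum_I\Delta_I\le\sum_I\Delta_I^+\le CP^2\Delta/M. \tag{3}$$

**A test for one summand.** Take $M$ to be a large multiple of $P^3$ and add the coarse estimates of the pieces. By (3), the error is at most $P'+\Delta/4$, where $1\le P'\le\mathrm{poly}(B)$.

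Apply this to both halves of a segment and subtract. The gaps of the halves sum to at most $\Delta$, so we obtain $\hat\Delta$ with $|\hat\Delta-\Delta|\le2P'+\Delta/4$. Declare the segment *large* if $\hat\Delta>2P'+2$, and *small* otherwise. Large implies $\Delta>1$, and small implies $\Delta\le8P'$.

**Small segments.** Take $M$ to be a large multiple of $P^3P'$. By (3), every piece satisfies the promise of the fine estimate. The sum of independent fine estimates is unbiased, has error at most $\mathrm{poly}(B)$, and has variance at most $\Delta+\mathrm{poly}(B)\zeta'$.

Put $\eta'=c\eta^2/B$. Averaging $\mathrm{poly}(B)$ copies multiplies the variance by at most $\eta'$. By Hoeffding's inequality, it also reduces the error to at most $\eta'$.

**Assembly.** Subdivide the query segment with $M$ a large multiple of $P^3U/\eta$. Test every summand on every piece. Use the coarse estimate for large pairs and the preceding estimate for small ones. Now let $\Delta$ denote the gap of the full sum.

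The error of a large pair is at most $2P$ times its gap. By (3), these errors total at most $\eta\Delta/2$. Given the tests, the remaining errors are independent, centered and bounded by $\eta'$, with total variance at most $\eta'(\Delta+\zeta)$. Except with negligible probability, Bernstein's inequality bounds their sum by

$$C\sqrt{\eta'B(1+\Delta)}+C\eta'B\le\eta(1+\Delta)/4.$$

If $\Delta\le U$, every pair has gap at most $1$ by (3). No coarse estimate is then used, so the result is unbiased with the required variance. ∎

### A.4 Stability of Conditionals (Theorem 2)

We may assume that $g$ is smooth with bounded first and second derivatives. Indeed, its mollifications converge uniformly, so all integrals and weights in the statement converge. By convexity, the limit superior of their curvatures is at most $\delta$. The estimates below have enough slack to absorb $o(1)$ changes in the hypotheses.

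Dots denote derivatives of $g$ in $s$. The symbol $\nabla$ acts on $y$, and $\mathbb E$ is expectation under $\pi_s$.

**Step 1: a velocity field.** For a smooth compactly supported field $v$, let $A_v=v\cdot\nabla g-\mathrm{div}\,v$. Integration by parts gives

$$\mathbb E[A_vh]=\mathbb E[v\cdot\nabla h],\qquad \mathbb EA_v^2=\mathbb E[v^\top\nabla^2g\,v]+\mathbb E\,\mathrm{tr}\big((\nabla v)^2\big). \tag{4}$$

By approximation, (4) also holds for compactly supported Lipschitz fields. Let $q_v\ge0$ be the joint Hessian of $g$ evaluated as a quadratic form at $(1,v)$. Since $\phi'=\mathbb E\dot g$ and $\phi''=\mathbb E\ddot g-\mathrm{Var}\,\dot g$, expanding the variance and using (4) gives

$$\phi''+\mathrm{Var}(\dot g+A_v)=\mathbb Eq_v+\mathbb E\,\mathrm{tr}\big((\nabla v)^2\big). \tag{5}$$

Fix $s$. By (F4), there are gradient fields $v$ with $\dot g+A_v\to\phi'$ in $L^2(\pi_s)$. We work along this sequence and omit $o(1)$ terms, since the resulting bounds do not involve $v$. As $\nabla v$ is symmetric,

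$$\mathbb Eq_v+\mathbb E\|\nabla v\|_{\mathrm F}^2\le\phi'',\qquad \tfrac{d}{ds}\mathbb Eh=-\mathrm{Cov}(h,\dot g)=\mathbb E[v\cdot\nabla h]. \tag{6}$$

In particular, $m_s'=\mathbb Ev$.

**Step 2: covariances and means.** While $\Sigma_s\preceq4I$, (F2) and (6) give $\mathbb E\|v-\mathbb Ev\|^2\lesssim k\phi''$. Applying (6) to quadratic $h$ yields $\|\Sigma_s'\|_{\mathrm{op}}\lesssim\sqrt{k\phi''}$. The total change in $\Sigma_s$ is thus $\mathcal O(\sqrt{k\delta})<1/8$, and continuity proves (i).

Let $\|\theta\|$ be a small absolute constant and $\Lambda(s)=\log\mathbb Ee^{\theta\cdot y}$. Jensen's inequality gives $\mathbb Ee^{\theta\cdot(y-m_s)}\ge1$, and (F1) in one dimension gives $\mathbb Ee^{2\theta\cdot(y-m_s)}\le C$. By (6) and Cauchy–Schwarz,

$$\Lambda'(s)=\theta\cdot m_s'+\mathcal O\big(\sqrt{k\phi''(s)}\big).$$

Prékopa's theorem, applied to $g-\theta\cdot y$, shows that $\phi-\Lambda$ is convex. Hence $\Lambda'(t)-\Lambda'(s)\le\delta$ for $0\le s<t\le1$. Choosing $\theta$ along $m_t'-m_s'$ gives

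$$\|m_t'-m_s'\|\lesssim\delta+\sqrt{k\phi''(s)}+\sqrt{k\phi''(t)} .$$

Consequently,

$$\int_0^1\|m_s'\|^2ds=\|m_1-m_0\|^2+\tfrac12\iint\|m_t'-m_s'\|^2\,ds\,dt\lesssim\mu^2+k\delta .$$

Also $|\phi'|\le\mu+\delta$ on $[0,1]$. Setting $\mathcal E(s)=\phi''+\phi'^2+\|m_s'\|^2$, we obtain

$$\int_0^1\mathcal E(s)\,ds\lesssim k(\delta+\mu^2). \tag{7}$$

This proves the bounds on $m_s$ and $Z_s/Z_0$ in (ii). The bounds on $Z_0=1/\pi_0(0)$ and on $g=-\log\pi_s-\log Z_s$ follow from (F1).

If $y\in K_s$, log-concavity gives $\pi_s\ge e^{-6B}$ on the ball of radius $1/80$ about $y/2$. That ball has mass at least $e^{-7B}$. The tail bound in (F1) forces $\|y\|\le C\sqrt kB\le B^2$, completing (ii).

**Step 3: a Hardy inequality.** Fix $s$, write $K=K_s$, and put $\rho=e^{-B}$. We claim that smooth $h$ satisfy

$$\mathbb E\frac{\mathbf 1_Kh^2}{\omega_s+\rho}\le\mathrm{poly}(B)\big(\mathbb Eh^2+\mathbb E\|\nabla h\|^2\big). \tag{8}$$

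Let $\gamma$ be the gauge of $K$. Since $K$ contains the ball of radius $1/40$, we have $\omega_s\ge(1-\gamma)/40$ on $K$. The function $\chi=\log((1-\gamma+\rho)/\rho)$ lies in $[0,B+1]$ on $K$ and vanishes on $\partial K$. It satisfies $y\cdot\nabla\chi=-\gamma/(1-\gamma+\rho)$. The divergence theorem for the field $y\chi h^2f_s$ gives

$$\mathbb E\frac{\mathbf 1_K\gamma h^2}{1-\gamma+\rho}=\mathbb E\big[\mathbf 1_K\chi\,(kh^2+2h\,y\cdot\nabla h-h^2\,y\cdot\nabla g)\big].$$

Convexity gives $-y\cdot\nabla g\le g(s,0)-g(s,y)\le B/5$, and $\|y\|\le B^2$ on $K$. Finally, $1/(1-\gamma+\rho)\le1+\gamma/(1-\gamma+\rho)$. This proves (8).

**Step 4: weighted derivatives.** Let $\psi_s=\omega_s/\sqrt{\omega_s+\rho}$. The ball of radius $\omega_s(y)$ about $y\in K$ lies in $K$, so convexity gives $\omega_s\|\nabla g\|\le11B$. Therefore

$$\psi_s^2\le B^2,\qquad \|\nabla\psi_s\|^2+\psi_s^2\|\nabla g\|^2\lesssim\frac{B^2\,\mathbf 1_K}{\omega_s+\rho}.$$

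Put $V=\psi_sv$. We have $\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_{\mathrm F}^2\lesssim k\mathcal E(s)$. Applying (8) to each coordinate of $v$ gives

$$\mathbb E\big[\|V\|^2\|\nabla g\|^2\big]+\mathbb E\|\nabla V\|_{\mathrm F}^2\le\mathrm{poly}(B)\,\mathcal E(s).$$

Since $\dot g=\phi'-v\cdot\nabla g+\mathrm{div}\,v$, a bound of the same form holds for $\mathbb E[\psi_s^2\dot g^2]$. By (4), it also holds for $\mathbb E[V^\top\nabla^2g\,V]$. Positivity of the joint Hessian gives $\ddot g\le2q_v+2v^\top\nabla^2g\,v$, so by (6) it holds for $\mathbb E[\psi_s^2\ddot g]$ too.

Define $T(y)=\int_0^1\psi_s^2f_s(\dot g^2+\ddot g)\,ds$. Integrating these bounds with (7) yields

$$\int T(y)\,dy\le\mathrm{poly}(B)\,Z_0(\delta+\mu^2). \tag{9}$$

**Step 5: finite differences.** Fix $y$ with $\omega(y)>0$ and let $F=\max_{s\in[0,1]}f_s(y)$, so that $H\le3F$. Points with $F\le e^{-8B}$ contribute at most $Z_0e^{-B}$ to (iii), since $\|y\|\le B^2$.

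For the other points, consider the interval $I=\{s\in[0,1]:f_s(y)\ge F/e\}$. On $I$ we have $g\le8B+1$. The Lipschitz bound then gives $\omega_s\ge\rho$, and hence $\psi_s^2\ge\omega_s/2$.

The map $s\mapsto\omega_s(y)$ is concave on the interval $\{s:y\in K_s\}$, because $g$ is jointly convex. Suppose by symmetry that $\omega=\omega_0$ at $y$, and write that interval, within $[0,1]$, as $[0,s_*]$. Then $\omega_s\ge\max(\rho,\,\omega\cdot(1-s/s_*))$ on $I$. Thus $\int_Ids/\omega_s\lesssim B/\omega$, and Cauchy–Schwarz gives

$$\Big(\operatorname{osc}_I\sqrt{f_s(y)}\Big)^2\le\frac14\int_I\omega_sf_s\dot g^2\,ds\int_I\frac{ds}{\omega_s}\lesssim\frac{B\,T(y)}{\omega(y)}. \tag{10}$$

If $I\ne[0,1]$, the left side is at least $cF$, so $\omega H\lesssim BT$.

If $I=[0,1]$, (10) bounds the first term of $H$. Concavity gives $\omega_s\ge\omega\min(s,1-s)$, so (2) gives $\omega F\Delta_y\lesssim T$. Again $\omega H\lesssim BT$. Now (9) proves (iii). ∎

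### A.5 Sampling One Block (Lemma 2)

Write $g=\Psi(z,\cdot)-\min_y\Psi(z,y)$, with minimizer $y_*$. Tameness gives $\|y\|-\Gamma\le g(y)\le\Gamma\|y-y_*\|$. Together with $g\ge0$, this implies

$$|\phi(z)-\min_y\Psi(z,y)|\le B. \tag{11}$$

It also shows that the second moment is $(\Gamma B)^{\mathcal O(1)}$ and that the mass outside the ball $\mathcal B$ of radius $\Gamma+2B$ is negligible. We restrict to $\mathcal B$.

**Sampling a chord.** Let $h$ be the restriction of $\lambda g$, with $\lambda\le1$, to a chord of $\mathcal B$, normalized to have minimum zero. Maintain an interval $J$ and a number $L$ such that $h\le L$ on $J$ and $h\ge L/2$ off $J$. Start with the whole chord and $L=2\Gamma(\Gamma+2B)$.

Gaps on $J$ are at most $2L$, so increments there are known to within $3\eta L$. Ternary search with $\mathcal O(B)$ steps finds $t_0$ with $h(t_0)\le C\eta BL+1/100$. This is because, by convexity, a wrong comparison raises the minimum over the remaining interval by only $\mathcal O(\eta L)$.

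Take $\eta\le c/B^2$. On each side of $t_0$, either we certify that the endpoint has $h\le L/2$, or bisection finds a new endpoint with $h\in[L/4,L/2]$. We may then halve $L$. After $\mathcal O(B)$ rounds, $2B<L\le4B$, and the mass off $J$ is negligible. One more search gives $h(t_0)\le1/10$.

Propose $t$ uniformly in $J$. Accept with probability one quarter of an estimate of $e^{-(h(t)-h(t_0))}$. By convexity, the acceptance rate is at least $c/B$, so $\mathcal O(B^2)$ trials suffice.

For $\lambda=1$, sharp estimates with $U=8B$ and Lemma 3 make this estimate unbiased, so the draw is correct up to tolerance. For $\lambda<1$, we plug in a sharp estimate directly, which gives total variation error $\mathcal O(\eta B)$.

**Rounding.** Let $\nu_{-1}$ be uniform on $\mathcal B$. Let $\nu_j\propto e^{-\lambda_jg}\mathbf 1_{\mathcal B}$, where $\lambda_0=1/(2\Gamma(\Gamma+2B))$ and $\lambda_{j+1}=\min(1,(1+1/k)\lambda_j)$. There are $\mathcal O(kB)$ phases. We have $\nu_{j+1}\le e\nu_j$, directly for $j=-1$ and by (F5) otherwise.

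Work in isotropic coordinates for $\nu_j$. The covariance of $\nu_{j+1}$ is at most $eI$. It is at least $I/(12e^2)$, since its one-dimensional marginals have density at most $e$.

On the ball of radius $1/9$, (F1) gives $\nu_j\ge e^{-Ck}$ and, for $j\ge0$, $\lambda_jg\le Ck\log(2k)$. Hence $\nu_{j+1}\ge\nu_je^{-\lambda_jg/k}\ge e^{-C'k}$ there. For $j=-1$, use $\nu_0\ge\nu_{-1}/e$.

Given small constant-error estimates of the mean and covariance of $\nu_j$, whiten with them and start uniformly in a small ball about the estimated mean. This start has density ratio $e^{\mathcal O(k\log 2k)}$ with respect to $\nu_{j+1}$. By (F3) and Chebyshev's inequality, $\mathrm{poly}(B)$ independent runs give the next estimates, with failure probability at most $c/(kB)$.

The number of chord samples is $\mathrm{poly}(B)$ and does not depend on $\eta$. With $1/\eta$ a sufficiently large polynomial, all phases succeed with probability at least $0.9$. Repeat $\mathcal O(B)$ times and choose an output close to more than half of the outputs. This makes failure negligible. A final hit-and-run at $\lambda=1$, using the unbiased chord sampler, returns the sample. ∎

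### A.6 Marginalization (Theorem 3)

#### A.6.1 The Coarse Estimate

Draw $y$ and $y'$ from the conditionals at $z$ and $z'$. By (F5) and (11), $\Psi(z,y)$ and $\Psi(z',y')$ are within $2B$ of $\phi(z)$ and $\phi(z')$, except with negligible probability. By (11) at the midpoint, the gap of $\Psi$ between these points is at most $\Delta+6B$, where $\Delta$ is the gap of $\phi$.

A sharp estimate of this increment of $\Psi$, with $\eta=1$, therefore estimates $\phi(z')-\phi(z)$ with error at most $11B(1+\Delta)$.

#### A.6.2 Key Lemma

Assume the setting and all hypotheses of Theorem 2, and suppose sharp estimates for $g$ are available. For a unit vector $u$, put $Z_i(u)=\int_0^\infty r^{k-1}f_i(ru)\,dr$ and $Z(u)=Z_0(u)+Z_1(u)$. Define

$$\tau(u)=\frac1{Z(u)}\int_0^\infty(1,ru)\,(f_1-f_0)(ru)\,r^{k-1}dr\in\mathbb R^{1+k},$$

and let $t_i=\mathbb E_{y\sim\pi_i}\tau(y/\|y\|)$. The direction of $y\sim\pi_i$ has density $Z_i(u)/Z_i$. Writing $\alpha=\log(Z_1/Z_0)$, polar integration gives

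$$t_0+e^\alpha t_1=(e^\alpha-1,\;e^\alpha m_1-m_0). \tag{12}$$

**Lemma 4.** *There is $Q=\mathrm{poly}(B)\ge B^3$ such that one draw from $\pi_i$ and $\mathrm{poly}(B)$ sharp estimates give an unbiased estimate $\hat\tau$ of $t_i$ with $\|\hat\tau\|\le Q$ and $\mathbb E\|\hat\tau\|^2\le Q(\delta+\mu^2+\zeta)$.*

*Proof.* Let $u$ be the direction of the draw. Below, $j$ ranges over $\{0,1\}$.

*Truncation.* By Theorem 2(ii), the segment from $(0,0)$ to $(j,y)$ has gap at most $g(j,y)+B/5$. Sharp estimates thus give $g(j,y)$ to within $\eta(1+g(j,y)+B/5)$. In $\mathcal O(B)$ steps, bisection finds $r_j\le B^2$ with $2B\le g(j,r_ju)\le3B$. Condition on $u,r_0,r_1$.

For $r>r_j$, convexity gives $g(j,ru)\ge1.8Br/r_j$. Also $Z_j(u)\ge e^{-B/10}40^{-k}/k$. Replacing $f_j$ by zero beyond $r_j$ therefore changes $\tau(u)$ negligibly.

*Proposal.* Let $q$ be the equal mixture of the uniform laws on $[(1-2^{-l})r_j,\,r_j]$, for $j\in\{0,1\}$ and $0\le l\le2B$. For $r\le r_j$, the shortest such interval containing $r$ gives $1/q(r)\le\mathrm{poly}(B)(r_j-r+e^{-B})$. Convexity of $K_j$ gives $\omega_j(ru)\ge(1-r/r_j)/40$. Hence, for $r\le\max(r_0,r_1)$,

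$$1/q(r)\le\mathrm{poly}(B)\,\big(\omega(ru)+e^{-B}\big)\le\mathrm{poly}(B). \tag{13}$$

We also have

$$r^{k-1}f_j(ru)\le\mathrm{poly}(B)\,Z_j(u). \tag{14}$$

Indeed, convexity gives $g(j,tru)\le g(j,ru)+1/5$ for $t\in[1-1/B,1]$. Thus $Z_j(u)\ge cr^kf_j(ru)/B$, which proves (14) for $r\ge1/B$. For smaller $r$, use $f_j(ru)\lesssim f_j(u/B)$. This holds because $g(j,\cdot)$ is $\mathcal O(B)$-Lipschitz on the ball of radius $1/80$.

*Denominator.* For $r\le r_j$, sharp estimates with $U=7B$ and Lemma 3 give an unbiased $\hat f_j\in[f_j/2,3f_j/2]$ at $y=ru$. Put $\hat f_j=0$ for $r>r_j$.

With $r\sim q$, the variable $r^{k-1}(\hat f_0+\hat f_1)/q(r)$ is unbiased for the truncated $Z(u)$. By (13) and (14), it lies in $[0,\mathrm{poly}(B)Z(u)]$. Averages of $\mathrm{poly}(B)$ copies have relative error at most $1/20$. Lemma 3 then gives an unbiased estimate $Y$ of the reciprocal, with $0\le Y\le2/Z(u)$.

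*Numerator.* Independently draw $r\sim q$ and put $y=ru$. If $r>\min(r_0,r_1)$, set $W=\hat f_1-\hat f_0$. In this case one of $f_0(y),f_1(y)$ is at most $e^{-2B}$, and the other is at most $2H+2e^{-2B}$.

Otherwise $\Delta_y\le7B$. Apply Lemma 3 to sharp estimates on the segment from $(0,y)$ to $(1,y)$. This gives an unbiased estimate $S$ of $f_1/f_0$, with $0\le S\le2f_1/f_0$ and mean squared error $\lesssim(f_1/f_0)^2(\min(1,\Delta_y)+\zeta')$. Set $W=\hat f_0\,(S-1)$, with independent factors.

In both cases, $W$ is unbiased for the truncated $f_1-f_0$ given $r$, and

$$|W|\lesssim f_0+f_1,\qquad \mathbb E[W^2\mid r]\lesssim(f_0+f_1)\big(H+\zeta'f_1+e^{-2B}\big).$$

*Output.* Return $\hat\tau=Y\,(1,ru)\,r^{k-1}W/q(r)$. It is unbiased, and it is bounded by $\mathrm{poly}(B)$ by (13) and (14). The same two bounds give

$$\mathbb E\big[\|\hat\tau\|^2\mid u\big]\le\frac{\mathrm{poly}(B)}{Z(u)}\int_0^{B^2}(\omega+e^{-B})\big(H+\zeta'f_1+e^{-2B}\big)\,r^{k-1}dr .$$

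The density of $u$ is at most $2Z(u)/Z_0$. Integrate over $u$, use $\int H\lesssim Z_0$, and apply Theorem 2(iii). ∎

#### A.6.3 The Fine Estimate

Put $\mu_0=1/(100Q)$ and $P=B/\mu_0^2$. Parameterize the query segment by $s\in[0,1]$, and write $\Psi(s,y)$ and $\phi(s)$ accordingly. The promise and (2) give $\delta\le\Delta^+\le1/P\le\mu_0^2$.

**Initial alignment.** Using $\mathrm{poly}(B)$ draws from Lemma 2, choose affine coordinates for $y$ in which $I/2\preceq\Sigma_0\preceq2I$ and $\|m_0\|\le1/100$. By (F1) and Hoeffding's inequality, failure is negligible. In these coordinates, the Lipschitz constant in $y$ is $(\Gamma B)^{\mathcal O(1)}\le e^B$. For $a\in\mathbb R$ and $b\in\mathbb R^k$, define

$$g(s,y)=\Psi(s,y+sb)-sa-\Psi(0,0).$$

Sharp estimates for $\Psi$ give sharp estimates for $g$. Neither $\delta$ nor $\Sigma_s$ depends on $(a,b)$. The misalignment is $\mu=\|(\alpha,\beta)\|$, where

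$$\alpha=a-(\phi(1)-\phi(0)),\qquad\beta=m_1-m_0=b_*-b,$$

and $b_*$ is the difference of the unshifted conditional means.

By Theorem 2(i), $\mathrm{poly}(B)$ draws give $b$ with $\|\beta\|\le\mu_0/2$. Let $a$ be the coarse estimate on the dilated segment, divided by $P$. On that segment, $\phi$ lies below its chord by at most $\Delta^+$. Hence $|\alpha|\le23B/P\le\mu_0/2$. Thus $\mu\le\mu_0$, and Lemma 4 applies. We run it at tolerance $\zeta'\le\mu_0^2$.

**Refinement.** While $\mu\le\mu_0$, Lemma 4 gives $\|t_i\|\le1/50$. By (12),

$$t_0+t_1-(\alpha,\beta)=(e^\alpha-1-\alpha,\,0)+(e^\alpha-1)\big((0,m_1)-t_1\big),$$

which has norm at most $\mu/4$.

Average $\mathrm{poly}(B)$ copies from Lemma 4 to obtain an estimate $(\hat\alpha,\hat\beta)$ of $t_0+t_1$. We can ensure that its error is at most $\mu_0/2$ and its mean squared error is at most $(\delta+\mu^2+\zeta')/8$. Replace $(a,b)$ by $(a-\hat\alpha,\,b+\hat\beta)$. This subtracts $(\hat\alpha,\hat\beta)$ from $(\alpha,\beta)$, so

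$$\mu_{\mathrm{new}}\le\mu_0,\qquad\mathbb E[\mu_{\mathrm{new}}^2\mid a,b]\le\tfrac12(\mu^2+\delta+\zeta').$$

After $2B$ rounds, $\mathbb E\mu^2\le\delta+2\zeta'$.

**Output.** Let $t_i^{(0)}$ be the first coordinate of $t_i$ for the final pair $(a,b)$. By (12),

$$\phi(1)-\phi(0)=a-\alpha=a-\log\big(1+t_0^{(0)}\big)+\log\big(1-t_1^{(0)}\big).$$

Average fresh copies from Lemma 4 to accuracy $1/20$. Estimate each logarithm by Lemma 3 with $h=1/2$ and $A=1$. Given $(a,b)$, the result is unbiased, has error at most $1$, and has mean squared error $\lesssim Q(\delta+\mu^2+\zeta')$.

Taking expectations over $(a,b)$ bounds the mean squared error by $CQ(\delta+\zeta')\le P(\Delta^++\zeta)$. This is the fine estimate of Definition 1. Both estimates use $\mathrm{poly}(B)$ sharp estimates and operations. ∎
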